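\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title[Limits of saddle avoidance]{Limits of saddle avoidance for the continuous version of Backtracking Gradient Descent and for Backtracking GD-New}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong showed that Gradient Descent $p_{n+1}=p_n-h(p_n)\nabla f(p_n)$, with a suitable smooth learning rate function $h$, almost never converges to a generalised saddle point. He stated the same for a discrete rule, Backtracking GD-New, with random hyperparameters. We determine how far these two results extend.

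{\bf Theorem.} (i) If $\nabla f$ and $h>0$ are locally Lipschitz, then for almost every $\alpha>0$ the learning rate $\alpha h$ avoids generalised saddle points.

(ii) Let $q$ be a saddle point of a smooth function, satisfying an explicit generic condition on the derivatives of order at most three. There is a function $h$, arbitrarily close to $1$ and H\"older of every exponent less than $1$, such that for {\bf every} $0<\alpha<1/\lambda_{\max}(\nabla^2f(q))$ the learning rate $\alpha h$ gives convergence to $q$ from a non-empty open set.

(iii) For $k\geq 3$ there is a smooth function on $\R^k$ with compact sublevels on which Backtracking GD-New converges to a generalised saddle point from a non-empty open set, for {\bf every} choice of its three hyperparameters. For $k\leq 2$, almost every choice gives avoidance.

The construction in (iii) disproves the avoidance statement for Backtracking GD-New at non-isolated saddle points. Part (i) provides a repair, and part (ii) shows that its Lipschitz assumption cannot be weakened to a H\"older one.
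\end{abstract}
\maketitle

\section{Introduction}
This paper concerns Gradient Descent (GD) in which the learning rate is a function of the current point. We ask how regular this function must be for saddle points to be avoided, and whether a random choice of hyperparameters can make up for a lack of regularity. This section fixes the terminology and states the results. Earlier work, and the ideas we borrow, are reviewed in the Appendix.

\subsection{Learning rate functions.}
Let $f:\R^k\to\R$ be $C^1$, and write $g_u(p)=p-u\nabla f(p)$. A function $h:\R^k\to(0,\infty)$ defines the iteration
\[
p_{n+1}=H(p_n),\qquad H(p)=p-h(p)\nabla f(p).
\]
Constant $h$ gives Standard GD. Truong \cite{T} introduced two other choices, both built from local Lipschitz constants of $\nabla f$. The continuous version of Backtracking GD glues local learning rates into a smooth function $h$, keeping $H$ locally injective. Backtracking GD-New rounds a local learning rate down to a geometric sequence; see Definition \ref{DefNew}.

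We call $H$ {\bf non-singular} if preimages under $H$ of Lebesgue null sets are null.

\subsection{Saddle points and traps.}
As in \cite{T}, a {\bf generalised saddle point} is a critical point near which $f$ is $C^2$ and at which the Hessian has a negative eigenvalue. We say that $h$ {\bf avoids} generalised saddle points if the initial points whose orbits converge to such a point form a null set. We say that $q$ {\bf traps} $h$ if all orbits starting in some non-empty open set converge to $q$.

{\bf Condition (G).} A critical point $q$ satisfies (G) if $f$ is $C^\infty$ near $q$ and, in suitable orthonormal coordinates,
\begin{gather*}
\nabla^2f(q)=\diag(\lambda_1,\ldots,\lambda_k),\qquad \lambda_1>\cdots>\lambda_k,\qquad \lambda_1>0>\lambda_k,\\
c_j:=\tfrac12\partial_1^2\partial_jf(q)\neq0\qquad (j=2,\ldots,k).
\end{gather*}
Among critical points whose Hessian has eigenvalues of both signs, this is an open and dense condition on the Taylor polynomial of degree three.

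\subsection{The main results}
The first theorem shows that Lipschitz continuity of $h$ is the threshold for the continuous version. Below it, neither a random scale nor injectivity of $H$ ensures avoidance.

\begin{theorem}\label{ThmCont}
Let $f:\R^k\to\R$ be $C^1$ with locally Lipschitz gradient.

(i) Let $h>0$ be locally Lipschitz. If $H$ is non-singular, then $h$ avoids generalised saddle points. Whether or not $H$ is non-singular, $\alpha h$ avoids them for almost every $\alpha>0$.

(ii) Let $q$ satisfy (G), and let $0<\epsilon<1$. There is a function $h$ with $|h-1|<\epsilon$, smooth on $\R^k\setminus\{q\}$ and H\"older on $\R^k$ of every exponent less than $1$, such that $q$ traps $\alpha h$ for {\bf every} $\alpha\in(0,1/\lambda_1)$.

(iii) Let $q$ satisfy (G). Assume that $f$ is smooth with $\|\nabla^2f\|\leq\Lambda$, and let $0<\epsilon<\delta<1/\Lambda$. Let $\omega:(0,\infty)\to(0,\infty)$ be non-decreasing, with $\omega(t)/t\to\infty$ as $t\to0$. There is a continuous $h$ with $|h-\delta|<\epsilon$ and
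\[
|h(p)-h(p')|\leq\omega(\|p-p'\|)\qquad(p\neq p'),
\]
such that $H$ is a homeomorphism of $\R^k$ and a diffeomorphism of $\R^k\setminus\{q\}$, and $q$ traps $h$.
\end{theorem}

We turn to the discrete rule.

\begin{definition}\label{DefNew}
(Backtracking GD-New \cite{T}.) Call a pair of continuous functions $r,L:\R^k\to(0,\infty)$ admissible if $\nabla f$ is $L(p)$-Lipschitz on $B(p,r(p))$ for each $p$. Given such a pair and hyperparameters $(\delta_0,\alpha,\beta)\in\mathcal P:=(0,\infty)\times(0,1)^2$, the learning rate is
\[
\widehat\delta(p)=\max\big\{u\in\{\beta^n\delta_0\}_{n\geq0}:\ u<\alpha/L(p),\ u\|\nabla f(p)\|<r(p)\big\}.
\]
\end{definition}

For smooth $f$, a natural admissible pair is $r\equiv1$ and
\[
L_f(p)=\max\Big\{1,\ \sup_{B(p,1)}\|\nabla^2f\|\Big\}.
\]
This is the exact Lipschitz constant on the unit ball, truncated below to keep it positive.

\begin{theorem}\label{ThmNew}
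(i) Let $k\geq3$. There is a smooth $f:\R^k\to\R$ with compact sublevels such that, with $r\equiv1$ and $L=L_f$, for {\bf every} triple in $\mathcal P$ some generalised saddle point traps $\widehat\delta$. There is also a smooth $f$ with $L_f$ bounded for which this holds on a non-empty open subset of $\mathcal P$.

(ii) Let $k\leq2$. For every $C^1$ function $f$ and every admissible pair, $\widehat\delta$ avoids generalised saddle points for almost every triple in $\mathcal P$.

(iii) Let $f$ be smooth and let $q$ satisfy (G). For every triple in $\mathcal P$ there is an admissible pair, with $r\equiv1$ and $L$ a polynomial of degree at most two near $q$, for which $q$ traps $\widehat\delta$.
\end{theorem}

{\bf Remarks.} Part (iv) of \cite[Theorem 1.3]{T} asserts avoidance for random hyperparameters whenever $L$ is bounded on the non-isolated generalised saddle points. The last paragraph of \cite{T2} asserts that the bound is unnecessary. By Theorem \ref{ThmNew}, both statements are true for $k\leq2$ and false for every $k\geq3$. The argument in \cite{T} needs $\widehat\delta$ to be constant near each saddle point. But if $L$ varies along a curve of saddle points, then $\alpha/L$ meets the sequence $\{\beta^n\delta_0\}$ for an open set of hyperparameters. The statement in \cite{T} on isolated saddle points is not affected, and neither is the case $\delta_0<\alpha/\sup L$. Part (iii) above shows that for isolated saddle points the random choice cannot be omitted.

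The method can be repaired by not rounding. If the admissible pair is locally Lipschitz, Theorem \ref{ThmCont}(i) shows that
\[
\alpha\min\{\delta_0,\ 1/L,\ r/(1+\|\nabla f\|)\}
\]
avoids generalised saddle points for almost every $\alpha\in(0,1)$. This covers the pair $(1,L_f)$ for every smooth $f$.

The traps come from one observation. Under (G), the strong stable curve of $g_u$ at $q$ has a curvature which depends on $u$. A change of learning rate therefore moves an orbit across these curves, and a learning rate function acts as a feedback control. In Theorem \ref{ThmCont}(ii) the difficulty is that $h$ may not depend on $\alpha$. It has to read an estimate of $\alpha$ from the current point, and we show that the resulting error can be cancelled to first order in $k+1$ steps. In Theorem \ref{ThmNew} the rounding switches between two learning rates. This steers the orbit in the unstable direction, and also along the curve of saddle points, towards the point where $\widehat\delta$ jumps.

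\subsection{Plan of the paper}
Section 2 contains the proofs and two examples. Section 3 draws conclusions and lists open questions. The Appendix compares the results with earlier work.

\section{Proofs of the main results and some examples}
We start with five lemmas. The first two are the standard cone argument, in the form needed for the positive results.

\begin{lemma}\label{LemCone}
Let $\R^k=E'\oplus E''$ be an orthogonal splitting, and let $\Delta_n=\Delta_n'+\Delta_n''$ be a bounded sequence. Let $\gamma_n>0$ with $\sum\gamma_n=\infty$. Suppose that
\[
\|\Delta_{n+1}-M_n\Delta_n\|\leq\gamma_n\|\Delta_n\|/8,
\]
where the linear map $M_n$ preserves the splitting, has norm at most $1$ on $E'$, and expands $E''$ by a factor at least $1+\gamma_n$. Then $\|\Delta_n''\|\leq\|\Delta_n'\|$ for all $n$.
\end{lemma}
\begin{proof}
Put $d_n=\|\Delta_n''\|-\|\Delta_n'\|$. If $d_n>0$, then $\|\Delta_n\|\leq2\|\Delta_n''\|$, and
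\[
d_{n+1}\geq d_n+\gamma_n\|\Delta_n''\|-\gamma_n\|\Delta_n\|/4\geq(1+\gamma_n/2)d_n.
\]
By induction the sequence is unbounded, a contradiction.
\end{proof}

\begin{lemma}\label{LemLocal}
Let $h>0$ be Lipschitz near a generalised saddle point $q$. There is a ball around $q$ such that the points whose orbits stay in this ball form a null set.
\end{lemma}
\begin{proof}
The symmetric matrix $M=\mathrm{Id}-h(q)\nabla^2f(q)$ has an eigenvalue greater than $1$. Let $E''$ be the sum of its eigenspaces with eigenvalues of modulus greater than $1$. Since $\nabla f(q)=0$, the Lipschitz constant of $(h-h(q))\nabla f$ on $B(q,\rho)$ is $O(\rho)$. Hence that of $H-M$ tends to $0$ with $\rho$. For small $\rho$, Lemma \ref{LemCone} applies to the difference of any two orbits staying in $B(q,\rho)$. Their initial points therefore lie on a Lipschitz graph over $E'\neq\R^k$.
\end{proof}

For the negative results we use rescaled coordinates. Let $q=0$ satisfy (G), put $\lambda=\lambda_1$, and write points with positive first coordinate as
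\[
p=(x,x^2w),\qquad w=(w_2,\ldots,w_k).
\]
Taylor's formula gives $\partial_1f=x(\lambda+O(x))$ and $\partial_jf=x^2(\lambda_jw_j+c_j+O(x))$. So for $u\in I:=(0,1/\lambda)$ the map $g_u$ becomes
\begin{equation}\label{EqBlow}
(x,w)\mapsto\big(x(1-u\lambda+O(x)),\ T_uw+O(x)\big).
\end{equation}
Here each $O(x)$ is $x$ times a function of $(x,w,u)$ which is smooth near $\{x=0\}$, and
\[
(T_uw)_j=\frac{(1-u\lambda_j)w_j-uc_j}{(1-u\lambda)^2}=w_j^*(u)+\kappa_j(u)\big(w_j-w_j^*(u)\big),
\]
where
\[
\kappa_j(u)=\frac{1-u\lambda_j}{(1-u\lambda)^2},\qquad w_j^*(u)=\frac{c_j}{2\lambda-\lambda_j-u\lambda^2}.
\]
By (G), the $\kappa_j(u)$ are distinct and greater than $1$, and $dw_j^*/du\neq0$ on $I$.

We write $G_u$ for the map $g_u$ in the coordinates $\xi=(s,w)$, where $s=\log x$.

\begin{lemma}\label{LemOrbits}
Assume (G). There are smooth maps $\xi_n=(s_n,w_n):I\to\R^k$, $n\geq0$, with $\xi_{n+1}(\alpha)=G_\alpha(\xi_n(\alpha))$, and with the following properties.

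(a) We have $s_{n+1}(\alpha)\leq s_n(\alpha)+\frac12\log(1-\alpha\lambda)$.

(b) There is a smooth $I$-valued function $\widehat\alpha$ of $(x,w)$, equal to $\alpha$ at every $\xi_n(\alpha)$. Its domain is open and also contains all the points $(0,w^*(\alpha))$.

(c) Put $v_n=d\xi_n/d\alpha$, $A_n=DG_\alpha(\xi_n)$ and $B_n=\partial_uG_u(\xi_n)|_{u=\alpha}$, so that $v_{n+1}=A_nv_n+B_n$. On each compact subset of $I$, the map $\xi_n$ and each of its derivatives are $O(n)$, and each derivative of $A_n$ and $B_n$ is $O(1)$. Uniformly on such a subset,
\[
w_n\to w^*,\qquad \frac{v_n}{n}\to\frac{-\lambda}{1-\alpha\lambda}e_1,\qquad A_n\to A=\diag(1,\kappa_2,\ldots,\kappa_k),
\]
and $B_n$ converges to a vector $B$.

(d) Any $k$ consecutive vectors of the sequence $(A^{-i}B)_i$ form a basis. So do any $k-1$ consecutive ones together with $e_1$.
\end{lemma}
\begin{proof}
The map (\ref{EqBlow}), with $u=\alpha$, has the hyperbolic fixed point $(0,w^*(\alpha))$. Its eigenvalues are $1-\alpha\lambda\in(0,1)$ and the $\kappa_j$, and its unstable space is $\{x=0\}$. The local stable manifolds of a smooth family of hyperbolic fixed points form a smooth family \cite{I}. Here they are curves $w=\Phi(x,\alpha)$, with $\Phi$ smooth near $\{0\}\times I$ and $\Phi(0,\alpha)=w^*(\alpha)$.

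The map $(x,\alpha)\mapsto(x,\Phi_2(x,\alpha))$ embeds $\{0\}\times I$ and is a local diffeomorphism along it. It is therefore a diffeomorphism on a neighbourhood of $\{0\}\times I$. Its inverse defines $\widehat\alpha$ as a function of $(x,w_2)$.

On the stable curve the dynamics is $s\mapsto s+\psi(e^s,\alpha)$, with $\psi$ smooth and $\psi(0,\alpha)=\log(1-\alpha\lambda)$. Start on this curve at a sufficiently small smooth $x_0(\alpha)>0$. Then (a) and (b) hold.

On a compact subset of $I$ we have $s_n=O(n)$ and $e^{s_n}=O(e^{-cn})$ for some $c>0$. Differentiating the recurrence gives
\[
s_{n+1}'=(1+O(e^{-cn}))s_n'-\frac{\lambda}{1-\alpha\lambda}+O(e^{-cn}).
\]
Hence $s_n'=O(n)$, and then $s_n'=-n\lambda/(1-\alpha\lambda)+O(1)$. By induction on $j$ we have $s_{n+1}^{(j)}=(1+O(e^{-cn}))s_n^{(j)}+O(1)$, so $s_n^{(j)}=O(n)$. It follows that $e^{s_n}$ and $w_n-w^*$ tend to $0$ with all their derivatives. Now (\ref{EqBlow}) gives (c), with
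\[
B=\Big(\frac{-\lambda}{1-\alpha\lambda},\ (1-\kappa_2)\frac{dw_2^*}{d\alpha},\ \ldots,\ (1-\kappa_k)\frac{dw_k^*}{d\alpha}\Big).
\]
No entry of $B$ is zero, and $1,\kappa_2,\ldots,\kappa_k$ are distinct. So (d) follows from Vandermonde determinants of sizes $k$ and $k-1$.
\end{proof}

Let $T_+,T_-$ be affine self-maps of $\R^{k-1}$, and let $\ell$ be an affine function. Call $(T_+,T_-,\ell)$ a {\bf trapping triple} if there is a compact set $K$ with non-empty interior such that
\[
T_\pm\big(K\cap\{\pm\ell\geq0\}\big)\subset\operatorname{int}K.
\]
By compactness there is then $\rho>0$ such that
\begin{equation}\label{EqMargin}
w\in K,\ \pm\ell(w)\geq-\rho\quad\Longrightarrow\quad B(T_\pm w,\rho)\subset K.
\end{equation}
In particular, trapping triples form an open set.

\begin{lemma}\label{LemRelay}
Assume (G). There is $a_*\in(0,1/\lambda)$, depending only on the $\lambda_j$, such that for all $0<b<a<a_*$ some $\ell$ makes $(T_a,T_b,\ell)$ a trapping triple.
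\end{lemma}
\begin{proof}
Put $M=\diag(2\lambda-\lambda_j)_{j\geq2}$ and $\mathbf 1=(1,\ldots,1)^T$. Since $w_j^*(a)\neq w_j^*(b)$, an affine change of each coordinate sends $w^*(a)$ to $M^{-1}\mathbf 1$ and $w^*(b)$ to $-M^{-1}\mathbf 1$. In the new coordinates $v$,
\[
T_av=v+a(Mv-\mathbf 1)+O(a^2),\qquad T_bv=v+b(Mv+\mathbf 1)+O(b^2).
\]
On a fixed bounded set, the constants depend only on the $\lambda_j$.

The diagonal entries of $N=M+\mathrm{Id}$ are positive and distinct. Hence
\[
W=\int_0^\infty e^{-Nt}\mathbf 1\mathbf 1^Te^{-Nt}\,dt
\]
is positive definite, and $NW+WN=\mathbf 1\mathbf 1^T$. Put $Q(v)=v^TW^{-1}v$ and $\ell(v)=\mathbf 1^TW^{-1}v$. The last identity gives $2v^TW^{-1}Mv=\ell^2-2Q$.

Choose $c>0$ so that $|\ell|\leq2$ on $K=\{Q\leq c\}$. Let $v\in K$, and suppose that either $u=a$ and $\ell(v)\geq0$, or $u=b$ and $\ell(v)\leq0$. For small $a_*$,
\[
Q(T_uv)\leq Q+u(\ell^2-2Q-2|\ell|)+Cu^2\leq(1-2u)c+Cu^2<c.\qedhere
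\]
\end{proof}

\begin{lemma}\label{LemSwitch}
Let $q$ satisfy (G), and let $(r,L)$ be admissible with $L$ smooth near $q$. Let $a=\beta^n\delta_0<1/\lambda$. Suppose that $L(q)=\alpha/a$ and $\partial_1L(q)=0$, and put
\[
\ell(w)=-\tfrac12\partial_1^2L(q)-\sum_{j\geq2}\partial_jL(q)w_j.
\]
If $(T_a,T_{\beta a},\ell)$ is a trapping triple, then $q$ traps $\widehat\delta$.
\end{lemma}
\begin{proof}
Take $q=0$. Near $0$ we have $\delta_0\|\nabla f\|<r$. So near $0$, $\widehat\delta=a$ where $L<L(0)$, and $\widehat\delta=\beta a$ elsewhere. For $w\in K$,
\[
L(0)-L(x,x^2w)=x^2(\ell(w)+O(x)).
\]
By (\ref{EqBlow}) and (\ref{EqMargin}), for small $x_*$ the iteration maps $\{0<x<x_*,\ w\in K\}$ into itself and multiplies $x$ by at most $1-\beta a\lambda/2$. This set has non-empty interior, and all orbits in it tend to $0$.
\end{proof}

\subsection{Proof of Theorem \ref{ThmCont}}
In (ii) and (iii) we take $q=0$. We fix a smooth function $\chi:\R^k\to[0,1]$ which is a non-increasing function of the norm, equals $1$ on $B(0,1/2)$, and has support in $B(0,1)$.

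{\bf Proof of (i)}: Countably many of the balls of Lemma \ref{LemLocal} cover the generalised saddle points. An orbit converging to such a point enters one of the corresponding null sets. If $H$ is non-singular, the initial points of these orbits form a null set.

The map $F=h\nabla f$ is locally Lipschitz, hence differentiable almost everywhere. At each point of differentiability, $\det(\mathrm{Id}-\alpha DF)$ vanishes for at most $k$ values of $\alpha$. By Fubini's theorem, for almost every $\alpha$ the map $p\mapsto p-\alpha F(p)$ has non-zero Jacobian almost everywhere. By the area formula it is then non-singular, and the first assertion applies to $\alpha h$.

{\bf Proof of (ii)}: We use the orbits of Lemma \ref{LemOrbits}.

{\em Step 1: the linearised problem.} We construct row vectors $K_n(\alpha)$ such that
\begin{equation}\label{EqDead}
K_nv_n=0,\qquad (A_{N+k}+B_{N+k}K_{N+k})\cdots(A_N+B_NK_N)=0
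\end{equation}
whenever $N$ is a multiple of $k+1$. On each compact subset of $I$ they will be defined and smooth for all large $n$, and they and each of their derivatives will be $O(n)$. The first condition in (\ref{EqDead}) is what will allow one function $h$ to serve all $\alpha$.

Fix such an $N$. For $0\leq i\leq2k$ put
\[
P_i=A_{N+i-1}\cdots A_N,\qquad b_i=P_{i+1}^{-1}B_{N+i},\qquad z_i=P_i^{-1}v_{N+i},
\]
with $P_0=\mathrm{Id}$. Then $z_{i+1}=z_i+b_i$. As $N\to\infty$, $b_i$ tends to $A^{-i-1}B$, and $z_i/N$ tends to a non-zero multiple of $e_1$. By Lemma \ref{LemOrbits}(d), for large $N$ the families
\[
(b_1,\ldots,b_k)\qquad\text{and}\qquad\mathcal B_i=(z_i/N,b_i,\ldots,b_{i+k-2}),\quad 0\leq i\leq k,
\]
are bases. Their dual bases are bounded, together with each derivative in $\alpha$.

For $i\neq1$, let $\ell_i$ be the linear form which is $-1$ on $b_i$ and $0$ on the rest of $\mathcal B_i$. Let $\mu$ be the linear form which is $1$ on $b_1$ and $0$ on $b_2,\ldots,b_k$. Put
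\[
\ell_1=-\mu-\mu(z_1)\ell_0.
\]
Since $\ell_0(z_1)=\ell_0(z_0+b_0)=-1$, we have $\ell_i(z_i)=0$ for all $0\leq i\leq k$.

The range of $\mathrm{Id}+b_0\ell_0$ is $\ker\ell_0$. On this subspace $\mathrm{Id}+b_1\ell_1$ equals $\mathrm{Id}-b_1\mu$, which takes values in $\spn(b_2,\ldots,b_k)$. For $i\geq2$, the map $\mathrm{Id}+b_i\ell_i$ kills $b_i$ and fixes $b_{i+1},\ldots,b_k$. So the composition of these $k+1$ maps is zero. Set $K_{N+i}=\ell_iP_i^{-1}$. Then
\[
A_{N+i}+B_{N+i}K_{N+i}=P_{i+1}(\mathrm{Id}+b_i\ell_i)P_i^{-1},
\]
which gives (\ref{EqDead}). The bounds follow from those on the dual bases and on $z_1$.

{\em Step 2: the function $h$.} Exhaust $I$ by compact intervals $J_m\subset\operatorname{int}J_{m+1}$, $m\geq1$. Choose smooth $\zeta_m:I\to[0,1]$ equal to $1$ on $J_m$ and supported in $\operatorname{int}J_{m+1}$. Writing $\widehat\alpha=\widehat\alpha(\xi)$, put
\begin{gather*}
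r_n=e^{-n^2},\qquad E_n(\xi)=\xi-\xi_n(\widehat\alpha),\\
\eta_{n,m}(\xi)=\zeta_m(\widehat\alpha)\,\chi\Big(\frac{E_n(\xi)}{r_n}\Big)\,\frac{K_n(\widehat\alpha)E_n(\xi)}{\widehat\alpha}.
\end{gather*}

Fix $m$ and let $n$ be large. The set $U_{n,m}=\{\widehat\alpha\in J_{m+1},\ \|E_n\|\leq r_n\}$ is a compact subset of the domain of $\widehat\alpha$, and $\eta_{n,m}$ extends by zero to a smooth function supported in it. This function is $O(nr_n)$. Its gradient in $\xi$ is bounded by a power of $n$, because the factor $1/r_n$ coming from $\chi$ is offset by $\|E_n\|\leq r_n$. On $U_{n,m}$ the derivative of $p\mapsto\xi$ is $O(x^{-2})=e^{O(n)}$.

We now regard $\eta_{n,m}$ as a function of $p$. There is $n_m$ such that, for $n\geq n_m$,
\begin{gather}
|\eta_{n,m}|\leq e^{-n^2/2}<\epsilon,\qquad\|\nabla\eta_{n,m}\|\leq e^{n^{3/2}},\label{EqSize}\\
U_{n,m}\subset B(0,1/m),\qquad 4r_n<\min_{\alpha\in J_{m+1}}|\log(1-\alpha\lambda)|.\label{EqTube}
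\end{gather}
Take $n_m$ strictly increasing. For $n_m\leq n<n_{m+1}$ write $\eta_n=\eta_{n,m}$ and $U_n=U_{n,m}$, and define
\[
h=1+\sum_{n\geq n_1}\eta_n.
\]

The sets $U_n$ are pairwise disjoint. Indeed, at a point of $U_n\cap U_{n'}$ with $n<n'$ we would have $|s_n(\widehat\alpha)-s_{n'}(\widehat\alpha)|\leq2r_n$, contrary to (\ref{EqTube}) and Lemma \ref{LemOrbits}(a). They also accumulate only at $0$. Hence $|h-1|<\epsilon$, and $h$ is smooth away from $0$. For $0<\gamma<1$, (\ref{EqSize}) bounds the $\gamma$-H\"older seminorm of $\eta_n$ by
\[
2\exp\big(\gamma n^{3/2}-(1-\gamma)n^2/2\big).
\]
This is summable, so $h$ is $\gamma$-H\"older.

{\em Step 3: the trap.} Fix $\alpha\in I$. Let $H_\alpha$ be the iteration map of $\alpha h$, written in the coordinates $\xi$. Let $n$ be large, and consider the ball of radius $r_n^{3/2}$ around $\xi_n=\xi_n(\alpha)$. On this ball $|\widehat\alpha-\alpha|=O(r_n^{3/2})$ and $\|E_n\|=O(nr_n^{3/2})$. Both cutoffs therefore equal $1$, and
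\[
\alpha h=\alpha+(\alpha/\widehat\alpha)K_n(\widehat\alpha)E_n.
\]
So the first and second derivatives of $H_\alpha$ on this ball are bounded by a power of $n$.

At the centre we have $E_n=0$ and $DE_n=\mathrm{Id}-v_nD\widehat\alpha$. Since $K_nv_n=0$, the derivative of $\alpha h$ there is $K_n$. Thus
\[
H_\alpha(\xi_n)=\xi_{n+1},\qquad DH_\alpha(\xi_n)=A_n+B_nK_n.
\]

Let $N$ be a large multiple of $k+1$, and let $\|\xi-\xi_N\|\leq r_N^2$. The next $k$ iterates of $\xi$ lie in the corresponding balls, because $N^Cr_N^2<r_{N+k}^{3/2}$ for any fixed $C$ and all large $N$. By (\ref{EqDead}) and Taylor's formula,
\[
\|H_\alpha^{k+1}(\xi)-\xi_{N+k+1}\|\leq N^Cr_N^4\leq r_{N+k+1}^2.
\]
By induction, the orbit of $\xi$ follows $(\xi_n)$ for all time. Along it $s\to-\infty$ and $w$ stays bounded, so $p\to0$. Hence $0$ traps $\alpha h$.

{\bf Proof of (iii)}: Let $p_n$ be the point with coordinates $\xi_n(\delta)$. These points are distinct and non-critical, and they tend to $0$. The map $g_\delta$ is a diffeomorphism of $\R^k$, since $\delta\Lambda<1$.

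{\em Step 1: projection along gradient lines.} Let $\Sigma$ be a smooth hypersurface through $p_{n+1}$, transverse to the vector $\nabla f(p_n)$. By the implicit function theorem there is a smooth $\tau$ near $p_n$ with $\tau(p_n)=\delta$ and
\[
\Pi_n(p):=p-\tau(p)\nabla f(p)\in\Sigma.
\]
We approximate $\Pi_n$ by iteration maps which are diffeomorphisms.

Put $V(p,u)=(\mathrm{Id}-u\nabla^2f(p))^{-1}\nabla f(p)$. The vector
\[
D\Pi_n\,V(p,\tau)=\big(1-\nabla\tau\cdot V(p,\tau)\big)\nabla f(p)
\]
is tangent to $\Sigma$, so it vanishes, and $\nabla\tau\cdot V(p,\tau)=1$. The map $\Pi_n$ is a submersion onto $\Sigma$, because $D\Pi_n$ differs from an invertible matrix by a matrix of rank at most one. Hence $t=\tau-\delta$, together with coordinates $z$ of $\Pi_n(p)$ in $\Sigma$, forms a chart centred at $p_n$. In this chart $\partial_t=V(p,\tau)$.

For small $\rho>0$ and any $\sigma\in(0,1)$, put
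\[
\theta=(1-\sigma)\chi\big((t,z)/\rho\big),\qquad h_n=\delta+\theta t,
\]
and extend $h_n$ by $\delta$. Then $|h_n-\delta|\leq\rho$ and $\|\nabla h_n\|\leq C_n$, with $C_n$ independent of $\rho$ and $\sigma$. On the support of $\theta$ we have $\partial_th_n=\theta+t\partial_t\theta\leq\theta$ and $|h_n-\tau|\leq(1-\theta)\rho$. So the iteration map $H_n$ of $h_n$ satisfies
\[
\frac{\det DH_n}{\det(\mathrm{Id}-h_n\nabla^2f)}=1-\nabla h_n\cdot V(p,h_n)\geq(1-\theta)(1-C_n'\rho),
\]
with $C_n'$ independent of $\rho$ and $\sigma$. For small $\rho$ and all $\sigma$, $H_n$ is thus a local diffeomorphism. It equals $g_\delta$ outside a compact set, so it is proper, and hence a diffeomorphism of $\R^k$. As $\sigma\to0$, it tends uniformly to $\Pi_n$ on $O_n'=\{\|(t,z)\|<\rho/2\}$.

{\em Step 2: collapse in $k$ steps.} Let $N$ be a large multiple of $k$. Define $P_i$ and $b_i$ by the formulas in (ii), at $\alpha=\delta$. Then $b_0,\ldots,b_{k-1}$ is a basis. Starting from $Y_k=\{p_{N+k}\}$, we construct submanifolds $Y_i$ through $p_{N+i}$ whose tangent spaces, in the coordinates $\xi$, are $P_i\spn(b_i,\ldots,b_{k-1})$.

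At $p_{N+i+1}$, the vector $-\nabla f(p_{N+i})$ corresponds to $B_{N+i}=P_{i+1}b_i$, which is not tangent to $Y_{i+1}$. So in Step 1 we may choose $\Sigma$ to contain $Y_{i+1}$ locally. Then $Y_i=\Pi_{N+i}^{-1}(Y_{i+1})$ has the required tangent space. The manifold $Y_0$ is open. Thus $\Pi_{N+k-1}\circ\cdots\circ\Pi_N$ is constant, equal to $p_{N+k}$, near $p_N$.

{\em Step 3: gluing.} First choose the radii $\rho_n<\epsilon$, tending to $0$, so small that Step 1 applies and the sets $O_n=\{\|(t,z)\|<\rho_n\}$ are disjoint, omit $0$, and shrink to $0$. Since $\omega(d)/d\to\infty$ as $d\to0$, we may also require that $\min\{C_nd,2\rho_n\}\leq\omega(d)/2$ for all $d>0$.

Next, for each large multiple $N$ of $k$, choose a closed ball $D_N$ around $p_N$ which is collapsed in Step 2. Take it so small that it and its successive images lie in $O_N',\ldots,O_{N+k-1}'$. Finally, choose $\sigma$ for these $k$ indices so small that the same inclusions hold for the maps $H_n$, and that their composition sends $D_N$ into $D_{N+k}$.

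Put $h=\delta+\sum(h_n-\delta)$, the sum being over the indices used. This function is continuous. At most two terms contribute to $h(p)-h(p')$, so $h$ has modulus $\omega$. Each diffeomorphism $g_\delta^{-1}\circ H_n$ is the identity outside $O_n$, and therefore preserves $O_n$. It follows that $g_\delta^{-1}\circ H$, and hence $H$, is a homeomorphism of $\R^k$ and a diffeomorphism of $\R^k\setminus\{0\}$. Every orbit starting in a ball $D_N$ tends to $0$. \qed

\subsection{Proof of Theorem \ref{ThmNew}}\mbox{}

{\bf Proof of (i)}: We first treat $k=3$. For $0<\epsilon\leq1$ let
\[
f_\epsilon(x,y,z)=\tfrac12x^2-\tfrac12z^2+\epsilon x^2(y+z).
\]
The points $q_t=(0,t,0)$ are critical, with Hessian $\diag(1+2\epsilon t,0,-1)$ and $c_2=c_3=\epsilon$. They satisfy (G) for small $t$. Put $\chi_0(p)=\chi(2p)$, and fix $C_0\geq1$ with $\|\nabla^2(\chi_0f_\epsilon)\|\leq C_0$ for all $\epsilon$.

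{\em Step 1: one triple of hyperparameters.} Given $\pi=(\delta_0,\alpha,\beta)$, choose $a=\beta^n\delta_0$ with $a<a_*$ and $\alpha/a>C_0$. Apply Lemma \ref{LemRelay} to $f_1$ at $0$, with $b=\beta a$, and write $\ell(w)=\sigma-\nu\cdot w$. By openness and scaling we may assume that $\sigma\neq0$, that $\|\nu\|=1$, and that the $y$-component of $\nu$ is non-zero. The substitution $w\mapsto\epsilon w$ shows that $\epsilon\sigma-\nu\cdot w$ gives a trapping triple for $f_\epsilon$.

We now modify $f_\epsilon$ away from $0$, so that the exact Lipschitz constant switches according to this affine function. Choose $\epsilon$ so that $R=1/(2\epsilon\sigma)$ satisfies $|R|\geq10$. Regard $\nu$ as the vector $(0,\nu)\in\R^3$, and put
\[
d(p)=R-\operatorname{sign}(R)\,\|p-R\nu\|.
\]
This signed distance to a sphere is even in $x$, and
\[
d(0)=0,\qquad\nabla d(0)=\nu,\qquad\partial_x^2d(0)=-2\epsilon\sigma.
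\]
On $B(0,3)$ it satisfies $\|\nabla d\|=1$, $\nabla^2d\,\nabla d=0$ and $\|\nabla^2d\|\leq1/7$.

Choose a smooth $\varphi:\R\to\R$ with $\varphi=0$ on $(-\infty,1/2]$, $\varphi'''>0$ on $(1/2,\infty)$, and $\varphi''(1)=\alpha/a$. On $B(0,3)$ define
\[
F_\pi=\chi_0f_\epsilon+\varphi\circ d.
\]
The two terms have disjoint supports, and $F_\pi=f_\epsilon$ near $0$. We have
\[
\nabla^2(\varphi\circ d)=\varphi''(d)\nabla d\,\nabla d^T+\varphi'(d)\nabla^2d,\qquad0\leq\varphi'(d)\leq3\varphi''(d).
\]
The two matrices act on orthogonal subspaces, so $\|\nabla^2(\varphi\circ d)\|=\varphi''(d)$. For $p$ near $0$, the supremum of $d$ on $B(p,1)$ is $1+d(p)$. Since $\varphi''(1)>C_0$, it follows that
\begin{equation}\label{EqExact}
L_{F_\pi}(p)=\varphi''(1+d(p))\qquad\text{near }0.
\end{equation}
The affine function in Lemma \ref{LemSwitch} is therefore $\varphi'''(1)(\epsilon\sigma-\nu\cdot w)$, and $0$ traps $\widehat\delta$.

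{\em Step 2: nearby triples.} Keep $F_\pi$ fixed. Let $(\delta_0',\alpha',\beta')$ be near $\pi$, and put $a'=(\beta')^n\delta_0'$. By (\ref{EqExact}), the function $t\mapsto L_{F_\pi}(q_t)$ has non-zero derivative at $0$. So $L_{F_\pi}(q_t)=\alpha'/a'$ for some $t$ near $0$. By evenness, $\partial_xL_{F_\pi}(q_t)=0$.

The triple $(T_{a'},T_{\beta'a'},\ell)$ computed at $q_t$ is close to the one in Step 1, so it is a trapping triple. By Lemma \ref{LemSwitch}, $q_t$ traps $\widehat\delta$. Thus $F_\pi$ works for all hyperparameters in an open neighbourhood $\mathcal P_\pi$ of $\pi$. This property depends only on the restriction of $\nabla F_\pi$ to $B(0,2)$.

{\em Step 3: all triples.} Let $\chi_1:\R^3\to[0,1]$ be smooth, equal to $1$ on $B(0,2)$, and supported in $B(0,3)$. The compactly supported function $\chi_1F_\pi$ proves the second assertion of (i).

For the first, choose $\pi_1,\pi_2,\ldots$ so that the sets $\mathcal P_{\pi_j}$ cover $\mathcal P$. Let $\Theta$ be a smooth function which tends to $+\infty$ at infinity and is constant on each ball $B(10je_1,3)$. Put
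\[
f(p)=\Theta(p)+\sum_{j\geq1}(\chi_1F_{\pi_j})(p-10je_1).
\]
The terms of the sum have disjoint supports and a common lower bound, since $\varphi\geq0$. So $f$ is smooth and has compact sublevels. By Step 2 it has a trap for every triple.

For $k>3$, add $\frac12\|p'\|^2$, where $p'\in\R^{k-3}$ are the new variables. This does not change $L_f$. For small $p'$ the learning rates in the trap are also unchanged. They take two values in $(0,1)$, so $p'\to0$.

{\bf Proof of (ii)}: The iteration map is non-singular. Indeed, $\widehat\delta$ takes countably many values, and if $\widehat\delta(p)=u$, then $g_u$ is bi-Lipschitz on $B(p,r(p))$.

We claim that the generalised saddle points form a null set. We also claim that they have a countable subset $\mathcal C$, independent of the hyperparameters, with this property: an orbit which converges to a generalised saddle point without reaching it has its limit in $\mathcal C$.

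The non-degenerate ones are isolated, and we put them all in $\mathcal C$. This settles $k=1$. Let $k=2$, and let $q$ be a degenerate one, with Hessian $\diag(0,-\mu)$. Choose $0<\epsilon\leq\mu/8$ and a closed disc $D$ around $q$ on which $\|\nabla^2f-\nabla^2f(q)\|\leq\epsilon$ and $L\geq4\epsilon$.

Let $(p_n)$ be an orbit in $D$. Its learning rates $u_n$ are bounded away from $0$ and are at most $1/(4\epsilon)$. For a critical point $q'\in D$, apply Lemma \ref{LemCone} to $\Delta_n=p_n-q'$, with $E'$ the first axis and $\gamma_n=\mu u_n$. We obtain
\begin{equation}\label{EqPlane}
|\Delta_n''|\leq|\Delta_n'|,\qquad|\Delta_{n+1}'-\Delta_n'|\leq\epsilon u_n\|\Delta_n\|\leq\tfrac12|\Delta_n'|.
\end{equation}
Taking constant orbits, we see that the critical points in $D$ form a Lipschitz graph over a compact subset $Z$ of the first axis.

If $p_0$ is not critical, (\ref{EqPlane}) shows that $\Delta_n'$ is non-zero and keeps its sign, for every $q'$. So the first coordinates of the $p_n$ stay in one component of $\R\setminus Z$. A critical limit must lie over an endpoint of this component, and there are countably many endpoints. The interiors of countably many such discs cover the degenerate generalised saddle points. Both claims follow.

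For almost every triple, $\alpha/L(q)\notin\{\beta^n\delta_0\}_n$ for all $q\in\mathcal C$. Then $\widehat\delta$ is constant near each point of $\mathcal C$, and Lemma \ref{LemLocal} applies there. Every orbit converging to a generalised saddle point therefore enters a fixed null set. Non-singularity finishes the proof.

{\bf Proof of (iii)}: Take $q=0$. Choose $a=\beta^n\delta_0<a_*$ with $\alpha/a>L_f(0)$. Let $\ell(w)=\sigma-\nu\cdot w$ be given by Lemma \ref{LemRelay}, with $b=\beta a$. Writing $p=(x,y)\in\R\times\R^{k-1}$, put
\[
L(p)=\max\{L_f(p),\ \alpha/a-\sigma x^2+\nu\cdot y\}.
\]
The pair $(1,L)$ is admissible, and Lemma \ref{LemSwitch} applies. \qed

\subsection{Some examples}\mbox{}

{\bf Example 1:} Let $f(x,y)=\cos y-\cos x+(1-\cos x)\sin y$. Then $\|\nabla^2f\|\leq4$. The origin is a non-degenerate saddle point satisfying (G), with $\lambda_1=1$. Take $h$ from Theorem \ref{ThmCont}(ii), with $\epsilon=1/2$, and put $L=8/h$. This is a H\"older function, and all its values exceed the global Lipschitz constant of $\nabla f$. The unrounded learning rate $\alpha/L$ satisfies Armijo's condition with constant $1/2$. Nevertheless the origin traps it for every $\alpha\in(0,1)$. So continuity of $L$, which is all that Definition \ref{DefNew} asks, does not suffice for the repair in the Remarks.

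{\bf Example 2:} For $f(x,y)=\frac12(x^2-y^2)$, a step with learning rate $u>0$ multiplies $y$ by $1+u$. Every learning rate function therefore avoids the origin. Some condition beyond the Hessian is thus needed in (G), and the traps above cannot be seen in the quadratic model of a saddle point.

\section{Conclusions}
The smooth learning rate function of \cite{T} can be replaced by any locally Lipschitz one, provided that the iteration is non-singular or the scale is random. At a generic saddle point, the first statement fails for every modulus of continuity with $\omega(t)/t\to\infty$. The second fails for a function which is H\"older of all exponents less than $1$. For Backtracking GD-New, random hyperparameters guarantee avoidance of all generalised saddle points exactly in dimensions one and two.

{\bf Future work.} We leave two questions open.

First direction: Theorem \ref{ThmCont}(iii) allows any modulus $\omega$ as above, but treats one scale. Theorem \ref{ThmCont}(ii) treats an interval of scales, but gives only H\"older bounds. We do not know whether a random scale restores avoidance for log-Lipschitz $h$.

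Second direction: The function in Theorem \ref{ThmNew}(i) is built with cutoffs. We do not know whether one polynomial, with $L=L_f$, can have a trap for every triple of hyperparameters.

\section{Appendix}
\subsection{Previous results on avoidance of saddle points.}
For a small constant learning rate, avoidance is due to Lee, Simchowitz, Jordan and Recht \cite{LSJR}. Panageas and Piliouras \cite{PP} extended it to non-isolated saddle points, by the countable covering argument used above. Classes of schedules fixed in advance are treated in \cite{PPW,MB2}.

Mu\c{s}at and Boumal \cite{MB1} proved avoidance on any $C^2$ function for almost every constant learning rate. They also proved it, for almost every initial learning rate, for an Armijo search modified so that the learning rate along a convergent orbit is eventually constant. Theorem \ref{ThmCont}(i) is a direct adaptation of their Fubini argument, and is included to show that parts (ii) and (iii) are sharp. Their modified search never increases the learning rate near a critical point, which excludes the repeated switching in Theorem \ref{ThmNew}.

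The closest negative results we know are the example of Schaeffer and McCalla \cite{SM} and that of \cite[Remark 6]{MB1}. In both, an exceptional constant learning rate sends a set of positive measure onto a stable manifold. By \cite[Theorem 7]{MB1}, this disappears under a random change of the learning rate. The traps in Theorems \ref{ThmCont}(ii) and \ref{ThmNew}(i) survive such changes, and the one in Theorem \ref{ThmCont}(iii) occurs for a non-singular homeomorphism. We make no claim about the usual Armijo backtracking, which is the subject of \cite[Conjecture 5.1]{TN}.

\subsection{Origin of the tools.}
The condition defining a trapping triple is a form of the covering property behind the blenders of Bonatti and D\'iaz \cite{BD}. The quadratic form in Lemma \ref{LemRelay} comes from the classical use of the controllability Gramian for stabilisation; see \cite{S}. Condition (\ref{EqDead}) asks for what control theory calls a deadbeat output feedback. Time-varying memoryless feedback of this kind was studied for linear systems by Aeyels and Willems \cite{AW}. We have proved the versions of these tools that we need.

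\end{document}
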